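\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of asymptotic optimality of Merton's strategy
among bounded strategies in a Gaussian discrete time market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns portfolio selection in a discrete time market with time
step $h$, independent Gaussian returns, and nonrandom coefficients bounded
away from zero and infinity. The utility is $x^\alpha$, $0<\alpha<1$,
continued linearly to negative wealth. Rodkina and Dokuchaev showed that the
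discretized Merton strategy is asymptotically optimal among uniformly bounded
nonrandom strategies. We prove their theorem, with error at most $Ch$, from
one algebraic identity and one Taylor estimate. The probability of negative
wealth is never estimated. Two more Taylor terms improve the error to $Ch^2$,
even against uniformly bounded adapted strategies.
\end{abstract}

\section{Introduction}

This note deals with the maximization of the expected utility of terminal
wealth when a portfolio is adjusted at intervals of length $h$. For the
utility $x^\alpha$, $\alpha\in(0,1)$, the continuous time problem was solved
by Merton \cite{Mer}. His strategy is myopic: the fraction of wealth held in
the stock is determined by the current drift and volatility. One wants to know
how much is lost by using the same formula in discrete time.

Samuelson \cite{Sam} reduced the discrete time problem with power utility and
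independent returns to single-period problems. Rogers \cite{Rog} compared
discrete and continuous rebalancing in a diffusion market. Convergence of
optimal values was studied by Temme \cite{Tem} for exponential L\'evy models,
and by Kreps and Schachermayer \cite{KS} for markets driven by random walks. In
these works the wealth is kept nonnegative.

With Gaussian returns the wealth can become negative, so the utility has to be
defined for $x<0$. If its value there is $-\infty$, the approximation by
Merton's strategy fails; see Dokuchaev \cite{Dok} and the discussion in
\cite{RD}. Rodkina and Dokuchaev \cite[Theorem 3.1]{RD} took the value $Lx$,
$L>0$, and proved asymptotic optimality among uniformly bounded nonrandom
strategies. Theirs is the only earlier proof known to us. It has five parts:
\begin{enumerate}
\item a discrete It\^o formula, obtained by smoothing $|x|^\alpha$ and
estimating the Gaussian density;
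\item a bound on the probability of negative wealth, based on Mills' ratio;
\item a Hessian calculation in $N$ variables, where $N$ is the number of
periods;
\item a two-sided comparison of products;
\item second moment and H\"older estimates on the event of negative wealth.
\end{enumerate}
The error is written as $O(h)$ in \cite{RD}. The proof there concludes that it
tends to zero, and its one-step remainders add up to a bound of order
$h^{1/2}$.

We prove the theorem under the same assumptions, with $O(h)$ in its literal
sense. The main observation is that the utility is a linear combination of
four multiplicative functions, so its expectation is exactly a combination of
four products. The two products that carry the penalty $L$ cancel up to
$O(h)$, because the corresponding functions coincide near $x=1$. This removes
parts 2 and 5. Part 1 is replaced by a pointwise inequality, part 3 by
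completing a square, and part 4 by adding exponents.

Several ingredients are borrowed. The factorization of $\E|x_N|^\alpha$ and
the reduction of each factor to a quadratic function of the control are taken
from \cite{RD}. Our one-step expansion is a version of the discrete It\^o
formula of Appleby, Berkolaiko and Rodkina \cite{ABR}. Keeping the cubic term
to gain accuracy is standard in the weak error analysis of the Euler scheme;
see Kloeden and Platen \cite{KP}. The use of a pair of power functions for
products of random variables of either sign comes from the theory of Mellin
transforms; see Epstein \cite{Eps} and Zolotarev \cite{Zol}. No result of these
works is assumed in the proofs.

\section{Problem setting}

We use the model of \cite{RD}. Fix $T>0$ and $x_0>0$. For a positive integer
$N$, put $h=T/N$ and
\begin{equation}\label{eq:x}
x_{n+1}=x_n(1+u_nr_n),\qquad r_n=ha_n+\sqrt h\,b_n\xi_{n+1},
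\qquad n=0,\dots,N-1.
\end{equation}

\begin{assumption}\label{as:ab}
The numbers $a_n$, $b_n$ are nonrandom and satisfy
\[
0<\underline a\le |a_n|\le\hat a,\qquad 0<\underline b\le|b_n|\le\hat b.
\]
They may depend on $N$, but the four bounds do not.
\end{assumption}

\begin{assumption}\label{as:xi}
The variables $\xi_1,\xi_2,\dots$ are independent and standard normal.
\end{assumption}

Given $\alpha\in(0,1)$ and $L>0$, the utility is
\begin{equation}\label{eq:U}
U(x)=x^\alpha\quad(x\ge0),\qquad U(x)=Lx\quad(x<0).
\end{equation}

\begin{definition}\label{def:adm}
Fix $0<\underline u\le\hat u$, independent of $N$. A strategy
$u=(u_n)_{n=0}^{N-1}$ is admissible if it is nonrandom and
$\underline u\le|u_n|\le\hat u$ for every $n$. We write $\mathcal U$ for the
set of admissible strategies.
\end{definition}

The problem is to maximize $\E U(x_N)$ over $u\in\mathcal U$.

Throughout, $O(h^k)$ denotes a quantity whose absolute value is at most $Ch^k$
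for all $h\le h_0$. The positive constants $C$ and $h_0$ depend only on
$\alpha,L,T,x_0$ and the bounds above. In particular, all estimates are uniform
in $n$, $N$ and the strategy.

\section{Optimal portfolio selection and the main result}

In \eqref{eq:x}, $r_n$ is the stock return over one period, $x_n$ is the
wealth, and $u_n$ is the fraction of wealth held in the stock. The remainder
earns no interest. The discretized Merton strategy is
\begin{equation}\label{eq:ustar}
u_n^*=\frac{a_n}{(1-\alpha)b_n^2},\qquad n=0,\dots,N-1,
\end{equation}
and $x_N^*$ denotes its terminal wealth. As in \cite{RD}, the bounds in
Definition \ref{def:adm} are taken so that $u^*\in\mathcal U$. Assumption
\ref{as:ab} makes this possible.

\begin{theorem}[Rodkina and Dokuchaev]\label{th:main}
Under Assumptions \ref{as:ab} and \ref{as:xi}, with $u^*\in\mathcal U$,
\[
\sup_{u\in\mathcal U}\E U(x_N)=\E U(x_N^*)+O(h)\qquad\text{as }h\to0.
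\]
\end{theorem}

The proof rests on the identity
\begin{equation}\label{eq:id}
2U(x)=|x|^\alpha+\sgn(x)|x|^\alpha+L\,(x-|x|),\qquad x\in\mathbf R,
\end{equation}
whose right side is $2x^\alpha$ for $x\ge0$ and $2Lx$ for $x<0$. Each of the
four functions in it has the form $|x|^p$ or $\sgn(x)|x|^p$, with
$p\in\{\alpha,1\}$. In Section \ref{sec:pow} we compute their expectations at
$x_N$ up to $O(h)$, and find that the answer depends only on $p$. In Section
\ref{sec:main} we substitute the answer into \eqref{eq:id} and maximize. These
two sections contain the whole proof.

The same method gives a sharper statement, which is not needed for Theorem
\ref{th:main}. Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. Let
$\widehat{\mathcal U}\supset\mathcal U$ consist of all strategies for which
$u_n$ is $\mathcal F_n$-measurable and $|u_n|\le\hat u$ for every $n$.

\begin{theorem}\label{th:two}
Under the assumptions of Theorem \ref{th:main},
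\[
\sup_{u\in\widehat{\mathcal U}}\E U(x_N)=\E U(x_N^*)+O(h^2)
\qquad\text{as }h\to0.
\]
\end{theorem}

\appendix
\section*{Appendix: proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Expectations of powers of $x_N$}\label{sec:pow}

For $p\in\{\alpha,1\}$, put
\[
g_{p,n}(v)=pa_nv-\frac{p(1-p)}2\,b_n^2v^2,\qquad
G_p(u)=x_0^p\exp\Bigl(h\sum_{n=0}^{N-1}g_{p,n}(u_n)\Bigr).
\]
For $u\in\mathcal U$ we have $g_{p,n}(u_n)=O(1)$. Since $Nh=T$, also
$G_p(u)=O(1)$.

\begin{lemma}\label{lem}
Let Assumptions \ref{as:ab} and \ref{as:xi} hold, let $p\in\{\alpha,1\}$, and
let $f(x)$ be either $|x|^p$ or $\sgn(x)|x|^p$. Then, uniformly in
$u\in\mathcal U$,
\[
\E f(x_N)=G_p(u)+O(h).
\]
\end{lemma}

\begin{proof}
There is a constant $K=K(p)$ such that
\begin{equation}\label{eq:taylor}
\Bigl|f(1+y)-\sum_{k=0}^{3}\binom pk y^k\Bigr|\le Ky^4
\qquad\text{for all }y\in\mathbf R.
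\end{equation}
For $|y|\le1/2$, this is Taylor's theorem for $f(1+y)=(1+y)^p$. For $|y|>1/2$,
it holds because $|f(1+y)|\le1+|y|$ and $|y|^k\le16y^4$ for $0\le k\le3$.

Take $y=u_nr_n$. This variable is normal, and its mean $\mu=hu_na_n$ and
variance $\sigma^2=hu_n^2b_n^2$ are both $O(h)$. Thus
\begin{align*}
\E y&=\mu, & \E y^3&=\mu^3+3\mu\sigma^2=O(h^2),\\
\E y^2&=\sigma^2+O(h^2), & \E y^4&=\mu^4+6\mu^2\sigma^2+3\sigma^4=O(h^2).
\end{align*}
Taking expectations in \eqref{eq:taylor}, we get
\[
\E f(1+u_nr_n)=1+hg_{p,n}(u_n)+O(h^2)
=\exp\bigl(hg_{p,n}(u_n)+O(h^2)\bigr).
\]
Finally, $f(st)=f(s)f(t)$ for all real $s,t$, and the $r_n$ are independent.
Since $Nh^2=Th$,
\[
\E f(x_N)=x_0^p\prod_{n=0}^{N-1}\E f(1+u_nr_n)
=G_p(u)\,e^{O(h)}=G_p(u)+O(h).\qedhere
\]
\end{proof}

\subsection{Maximization of $\E U(x_N)$}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Lemma \ref{lem} to the four functions in \eqref{eq:id}. The two terms
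$G_1(u)$ cancel, and so
\begin{equation}\label{eq:EU}
\E U(x_N)=G_\alpha(u)+O(h)\qquad\text{uniformly in }u\in\mathcal U.
\end{equation}
Completing the square gives
\begin{equation}\label{eq:square}
g_{\alpha,n}(v)=g_{\alpha,n}(u_n^*)
-\frac{\alpha(1-\alpha)}2\,b_n^2\,(v-u_n^*)^2.
\end{equation}
Hence $\sup_{u\in\mathcal U}G_\alpha(u)=G_\alpha(u^*)$. Using \eqref{eq:EU}
twice, we obtain
\[
\sup_{u\in\mathcal U}\E U(x_N)=G_\alpha(u^*)+O(h)=\E U(x_N^*)+O(h).\qedhere
\]
\end{proof}

\subsection{Supplement: second order estimate and the role of $\hat u$}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $p$ and $f$ be as in Lemma \ref{lem}. The two cases used for
\eqref{eq:taylor} also prove that inequality with the sum extended to $k=5$
and with a constant multiple of $y^6$ on the right. Since $\E r_n^6=O(h^3)$,
for nonrandom $v$ with $|v|\le\hat u$ we get
\begin{equation}\label{eq:P}
\E f(1+vr_n)=P_{p,n}(v)+O(h^3),\qquad
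P_{p,n}(v):=\sum_{k=0}^5\binom pk v^k\,\E r_n^k.
\end{equation}
We have $\E r_n=ha_n$, $\E r_n^2=hb_n^2+O(h^2)$, and $\E r_n^k=O(h^2)$ for
$k=3,4,5$. Therefore
\begin{equation}\label{eq:R}
P_{p,n}(v)=1+hg_{p,n}(v)+h^2R_{p,n}(v),
\end{equation}
where $R_{p,n}$ is a polynomial of degree at most five with coefficients
$O(1)$. In particular, $P_{p,n}(v)=1+O(h)$, so the expectation in \eqref{eq:P}
equals $P_{p,n}(v)e^{O(h^3)}$. Multiplying over $n$, we find
\[
\E f(x_N^*)=\Pi_p+O(h^2),\qquad
\Pi_p:=x_0^p\prod_{n=0}^{N-1}P_{p,n}(u_n^*)=O(1).
\]
By \eqref{eq:id}, $\E U(x_N^*)=\Pi_\alpha+O(h^2)$.

Let $M$ be a Lipschitz constant for $R_{\alpha,n}$ on $[-\hat u,\hat u]$, valid
for all $n$ and all $h\le h_0$. Put $c=\alpha(1-\alpha)\underline b^2/2$ and
$d=|v-u_n^*|$. By \eqref{eq:square} and \eqref{eq:R},
\[
P_{\alpha,n}(v)-P_{\alpha,n}(u_n^*)\le-chd^2+Mh^2d\le\frac{M^2}{4c}\,h^3.
\]
Together with \eqref{eq:P}, this gives
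$\E|1+vr_n|^\alpha\le P_{\alpha,n}(u_n^*)e^{Ch^3}$ for all $|v|\le\hat u$.

Now let $u\in\widehat{\mathcal U}$. The variables $x_n$ and $u_n$ are
$\mathcal F_n$-measurable, and $r_n$ is independent of $\mathcal F_n$.
Conditioning on $\mathcal F_n$ yields
$\E|x_{n+1}|^\alpha\le P_{\alpha,n}(u_n^*)e^{Ch^3}\,\E|x_n|^\alpha$. Since
$U(x)\le|x|^\alpha$,
\[
\E U(x_N)\le\Pi_\alpha e^{CTh^2}=\E U(x_N^*)+O(h^2).
\]
The supremum is at least $\E U(x_N^*)$, because $u^*\in\widehat{\mathcal U}$.
\end{proof}

\begin{remark}
The fixed bound $\hat u$, on which the proof in \cite{RD} also relies, cannot
simply be omitted from Theorem \ref{th:main}. Fix $t>0$ so small that
\[
\kappa:=\E U(t\xi_1)=t^\alpha\,\E(\xi_1^+)^\alpha-Lt\,\E\xi_1^+>0.
\]
Take $u_0=t/(x_0b_0\sqrt h)$, and let $u_1,\dots,u_{N-1}$ tend to zero with $N$
fixed. Then $x_N$ tends to $x_0+t\sqrt h\,a_0/b_0+t\xi_1$, which is at least
$t\xi_1$ for small $h$. By dominated convergence and monotonicity of $U$, the
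supremum over all nonrandom strategies with nonzero entries is then at least
$\kappa$. This number does not depend on $x_0$. On the other hand,
\eqref{eq:EU} gives $\limsup_{h\to0}\E U(x_N^*)<\kappa$ if $x_0$ is small
enough.
\end{remark}

\section*{Conclusions}

The theorem of Rodkina and Dokuchaev, with error $O(h)$, follows from identity
\eqref{eq:id}, inequality \eqref{eq:taylor}, and the maximization of a
quadratic function of one variable. Apart from independence, this argument
uses only the first four moments of the noise. In the same Gaussian model, an
expansion with six moments bounds the loss of Merton's strategy by $O(h^2)$
relative to all adapted strategies with $|u_n|\le\hat u$.

\end{document}
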